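# A Short Consistency Proof for Two-Stage Structure Identification of NDS, with a Corrected Mean-Square Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence of the two-stage estimator of Ma and Zhou for the interconnection parameters of a networked dynamic system (NDS). For a stable NDS with persistent excitation, two rank conditions and zero-mean noise of bounded covariance, the estimator is consistent in probability. It is asymptotically unbiased if the smallest singular value of the final regressor also has a bounded inverse fourth moment. It is mean-square consistent if, in addition, the fourth moment of the first-stage error tends to zero. All three conclusions follow from one deterministic residual bound. The last condition is used in the original proof but is missing from the original statement, and a counterexample shows that the mean-square claim is false without it. Projecting the estimate onto a compact set containing the true parameter gives mean-square consistency without either fourth-moment condition.

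**Index Terms.** Structure identification, Networked dynamic system, Irregular sampling, Mean-square consistency

## I. Introduction

### A. Motivation and Practical Significance

The subsystems of a networked dynamic system (NDS) are often measured slowly, at uneven intervals and on different clocks. Ma and Zhou [1] estimate the interconnection parameters from such data by a sequence of linear least-squares problems. The first stage fits the steady-state response. The second recovers the internal steady state and then the parameters.

The last regression matrix is computed from noisy data and can be nearly singular. Controlling its effect is the purpose of the main result of [1]. Theorem 3 there asserts consistency in probability, and Theorem 4 asserts asymptotic unbiasedness and mean-square consistency.

### B. Literature Review and Existing Gaps

Regarding the first stage, the description of steady-state responses by a Sylvester equation is due to Astolfi [3] in moment matching and to Zhou [2] in the present descriptor setting. Consistency of least squares with deterministic regressors is classical; see Drygas [4].

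For random regressors, combining an inverse-moment bound with Hölder's inequality is an established technique; see Findley and Wei [5] and Chan and Ing [6]. Two-stage estimators can fail to have moments, as studied by Mariano [7]. Kuang and Lin [8] obtain moment convergence of an instrumental-variable estimator by clipping singular values.

For the estimator considered here, the only earlier proof known to us is that of [1]. It propagates moments through each intermediate estimate, introduces three Lipschitz constants, and perturbs a singular value. It then treats a high-probability event and its complement separately. On the complement, it asserts that fourth moments of the intermediate errors vanish, although only second moments of the noise are assumed.

### C. Main Contributions

The results below assume stability, persistent excitation, the two rank conditions of [1] and zero-mean noise of bounded covariance (Assumptions 1–4).

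- **A shorter proof.** The second stage is treated as a deterministic map, and Lemma 2 bounds its error for every input. Markov's inequality then gives consistency. Under the inverse-moment hypothesis of [1], Hölder's inequality gives asymptotic unbiasedness. It also gives mean-square consistency under the fourth-moment property used in the proof of [1]. No event is split off, and no Jordan form or singular-value perturbation theorem is needed.

- **A correction.** The mean-square clause of [1, Theorem 4] is false as printed, so we prove it only with that fourth-moment property. The printed hypotheses give convergence in $L^{4/3}$, and Theorem 3 shows that no larger exponent is possible. Projection onto a compact admissible set restores mean-square consistency under Assumptions 1–4 alone.

The estimator, and the idea of bounding its error by the residual at the true parameter, come from [1]. The manipulations in Lemma 2 are standard in least-squares perturbation analysis [9]. What is added here is the shorter argument, the counterexample and the corrected statements. No result of [1] is used in a proof.

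### D. Paper Organization

Section II gives the model and Section III recalls the algorithm. Section IV states the convergence results, Section V presents the counterexample, and Section VI concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse of $A$ is $A^\dagger$, and $\sigma_{\min}(A)=\min_{\|a\|=1}\|Aa\|$. For a random vector, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. The symbols vec, col, row and diag denote vectorization and vertical, horizontal and diagonal stacking.

## II. Problem Formulation and Preliminaries

### A. Model of the NDS

Stacking the subsystems gives

$$
\begin{bmatrix}E\dot x\\ z\\ y\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xv}&B_{xu}\\ C_{zx}&D_{zv}&D_{zu}\\ C_{yx}&D_{yv}&D_{yu}\end{bmatrix}
\begin{bmatrix}x\\ v\\ u\end{bmatrix}+\begin{bmatrix}0\\0\\n\end{bmatrix},
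\qquad v=\Phi(\theta)z,
$$

where $\Phi(\theta)=\Phi_0+\sum_{i=1}^{m_\theta}\theta_i\Phi_i$. All matrices are real, and only $\theta\in\Theta$ is unknown. The output $y\in\mathbb R^{m_y}$ is corrupted by the noise $n$, and the initial state is deterministic.

With $w=\operatorname{col}\{x,z\}$, the model becomes

$$
\bar E\dot w=A_\theta w+Bu,\qquad y=C_\theta w+D_{yu}u+n,
$$

where $\bar E=\operatorname{diag}\{E,0\}$, $B=\operatorname{col}\{B_{xu},D_{zu}\}$, and

$$
A_\theta=\begin{bmatrix}A_{xx}&B_{xv}\Phi(\theta)\\ C_{zx}&D_{zv}\Phi(\theta)-I\end{bmatrix},\qquad
C_\theta=\begin{bmatrix}C_{yx}&D_{yv}\Phi(\theta)\end{bmatrix}.
$$

### B. Model of Input-Generation System

The input is $u=\Pi\xi$, where $\dot\xi=\Xi\xi$ and $\xi\in\mathbb R^{m_\xi}$. The real quantities $\Xi$, $\Pi$ and $\xi(0)$ are known.

**Assumption 1.** At the true parameter, the pencil $s\bar E-A_\theta$ is regular. Its finite eigenvalues have negative real parts, and none is an eigenvalue of $\Xi$.

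The last requirement is also needed in [1], for the interpolations estimated there to be defined. We do not require the eigenvalues of $\Xi$ to be distinct.

### C. Problem Formulation and Preliminaries

The $j$-th sample is the output of subsystem $k_j$ at time $t_j\ge\bar t_s>0$, where $\bar t_s$ bounds the settling time. The schedule $(k_j,t_j)$ is deterministic. The task is to estimate $\theta$ from the first $m$ samples.

**Lemma 1** (cf. [2, Lemma 3]). *Under Assumption 1, there are unique real matrices $X,Y$ with*

$$
A_\theta X+B\Pi=\bar EX\Xi,\qquad Y=C_\theta X+D_{yu}\Pi. \tag{1}
$$

*For $t>0$ we have $y(t)=Y\xi(t)+d(t)+n(t)$, where $d(t)$ is deterministic and decays exponentially.*

*Proof.* See Appendix A.

## III. Two-Stage Structure Identification Algorithm

### Stage 1: Estimation of the Steady-State Matrix

Let $S_k$ select the output of subsystem $k$ from $y$. By Lemma 1, the stacked samples satisfy

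$$
\mathbf y_m=G_m\operatorname{vec}Y+\mathbf d_m+\mathbf n_m,\qquad
G_m=\operatorname{col}\{\xi(t_j)^T\otimes S_{k_j}|_{j=1}^m\}, \tag{2}
$$

where $\mathbf d_m$ and $\mathbf n_m$ collect the sampled transient and noise. The estimate is $\operatorname{vec}\hat Y=G_m^\dagger\mathbf y_m$.

**Remark 1.** This is Stage 1 of [1] in other coordinates. Let $H$ be the transfer matrix. If $\Xi a=\lambda a$, then (1) gives $Ya=H(\lambda)\Pi a$. For distinct eigenvalues, these tangential interpolations are therefore linear coordinates for $Y$. A full-rank least-squares fit does not depend on the choice of coordinates. (The phase in the regressor displayed in [1] must be read as $\arg\beta_i^*$ to agree with Theorem 1 there.)

### Stage 2: Parameter Reconstruction

For trial values $(\vartheta,X',Y')$, define the residual of (1) by

$$
F(\vartheta,X',Y')=\begin{bmatrix}A_\vartheta X'+B\Pi-\bar EX'\Xi\\ C_\vartheta X'+D_{yu}\Pi-Y'\end{bmatrix}.
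$$

It is affine in $\vartheta$ for fixed $(X',Y')$, and affine in $(X',Y')$ for fixed $\vartheta$. Moreover, $F(\theta,X,Y)=0$.

*Step 2a: Estimation of $X$.* Let $U$ be block diagonal, with three blocks whose columns are orthonormal bases of the left null spaces of

$$
\operatorname{row}\{B_{xv}\Phi_i\},\qquad \operatorname{row}\{D_{zv}\Phi_i\},\qquad \operatorname{row}\{D_{yv}\Phi_i\},
$$

where $i=1,\dots,m_\theta$. Then $U^TF$ does not depend on $\vartheta$. Hence

$$
\operatorname{vec}\big(U^TF(\vartheta,X',Y')\big)=\Gamma\operatorname{vec}X'-\gamma(Y'),
$$

with $\Gamma$ constant and $\gamma$ affine. Set $\operatorname{vec}\hat X=\Gamma^\dagger\gamma(\hat Y)$.

*Step 2b: Estimation of $\theta$.* Write

$$
\operatorname{vec}F(\vartheta,X',Y')=\Psi(X')\vartheta-\kappa(X',Y'),
$$

where $\Psi$ is linear in $X'$. Set $\hat\theta=\Psi(\hat X)^\dagger\kappa(\hat X,\hat Y)$.

Up to the ordering of rows and columns, $\Gamma,\gamma,\Psi,\kappa$ are the arrays of [1], so the estimator is the same.

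## IV. Theoretical Analysis

We use the abbreviations

$$
\Delta=\|\hat Y-Y\|_F,\quad e=\hat\theta-\theta,\quad s_m=\sigma_{\min}(G_m),\quad
\sigma_0=\sigma_{\min}(\Psi(X)),\quad \hat\sigma=\sigma_{\min}(\Psi(\hat X)).
$$

### A. Persistent Excitation and Identifiability Conditions

**Assumption 2 (Persistent Excitation).** $(1+\|\mathbf d_m\|)/s_m\to0$ as $m\to\infty$.

**Assumption 3 (Identifiability).** The matrices $\Gamma$ and $\Psi(X)$ have full column rank.

**Remark 2.** The analysis in [1] neglects the transient after $\bar t_s$. In that case Assumption 2 says only that $s_m\to\infty$. Although [1] describes excitation by the full rank of the regressor, its first-stage consistency theorem needs this growth: noise of covariance $\sigma_n^2I$ gives $\mathbb E\Delta^2\ge\sigma_n^2/s_m^2$.

With the transient retained, Assumption 2 holds in either of two usual situations:

1. $s_m\to\infty$ and each subsystem's sampling intervals are bounded away from zero. Then $\|\mathbf d_m\|$ is bounded.
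2. $\liminf s_m^2/m>0$ and $t_j\to\infty$. Then $\|\mathbf d_m\|^2=o(m)$.

The proof of Theorem 2 uses Assumption 2 only through $\mathbb E\Delta^2\to0$. It therefore applies under any notion of excitation that makes Stage 1 mean-square consistent.

### B. Asymptotic Properties of the Estimators

**Assumption 4 (Noise).** For all $m$, $\mathbb E\mathbf n_m=0$ and $\mathbb E[\mathbf n_m\mathbf n_m^T]\le\sigma_n^2I$, with $\sigma_n$ independent of $m$.

**Theorem 1 (First Stage).** *Under Assumptions 1, 2 and 4, for all large $m$,*

$$
\|\Delta\|_{L^2}\le\frac{m_ym_\xi\,\sigma_n+\|\mathbf d_m\|}{s_m}\longrightarrow0 .
$$

*If, moreover, the noise is jointly Gaussian, or the noise vectors of the samples are independent with uniformly bounded fourth moments, then $\|\Delta\|_{L^4}\to0$.*

*Proof.* See Appendix B.

All that is needed about the second stage is the following deterministic fact.

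**Lemma 2 (Residual Bound).** *Under Assumptions 1 and 3, there is a constant $c>0$, independent of the data and of $m$, such that for every $\hat Y$,*

$$
\hat\sigma\|e\|\le c\Delta
\qquad\text{and}\qquad
\sigma_0\frac{\|e\|}{1+\|e\|}\le c\Delta. \tag{3}
$$

*Proof.* See Appendix C.

**Theorem 2 (Convergence of the Parameter Estimator).** *Let Assumptions 1–4 hold, and let $m\to\infty$.*

*(i) The estimator is consistent in probability. For each $\tau>0$,*

$$
\mathbb P(\|e\|>\tau)\le\Big(\frac{c(1+\tau)}{\sigma_0\tau}\Big)^2\mathbb E\Delta^2\longrightarrow0 .
$$

*(ii) Suppose also that*

$$
\mathbb E\,\hat\sigma^{-4}\le C_\Psi<\infty\quad\text{for all large }m. \tag{4}
$$

*Then the estimator is asymptotically unbiased, and*

$$
\|\mathbb E\hat\theta-\theta\|\le\|e\|_{L^{4/3}}\le c\,C_\Psi^{1/4}\|\Delta\|_{L^2}\longrightarrow0 .
$$

*(iii) If (4) holds and $\mathbb E\Delta^4\to0$, then the estimator is mean-square consistent, and*

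$$
\|e\|_{L^2}\le c\,C_\Psi^{1/4}\|\Delta\|_{L^4}\longrightarrow0 .
$$

*Proof.* See Appendix D.

**Remark 3.** Part (i) is [1, Theorem 3]. Part (ii) is the unbiasedness clause of [1, Theorem 4], under its printed moment hypotheses. In [1], that clause is deduced from mean-square consistency and so depends on fourth moments of the first-stage error. Part (iii) is the remaining clause. Its condition $\mathbb E\Delta^4\to0$ is the property invoked in the original proof, and Theorem 1 verifies it for two standard classes of noise.

The admissible set $\Theta$ is assumed compact in [1], but the estimator makes no use of this. Using it removes both fourth-moment conditions.

**Corollary 1 (Projected Estimator).** *Let Assumptions 1–4 hold, and let $\Theta\ni\theta$ be compact with diameter $D_\Theta$. Let $\tilde\theta$ be a measurably chosen point of $\Theta$ nearest to $\hat\theta$. Then*

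$$
\|\mathbb E\tilde\theta-\theta\|\le\|\tilde\theta-\theta\|_{L^2}\le\frac{(2+D_\Theta)c}{\sigma_0}\|\Delta\|_{L^2}\longrightarrow0 .
$$

*Proof.* See Appendix E.

## V. Counterexample

This section shows that the extra condition in Theorem 2(iii) cannot simply be deleted. The example is not needed for the proofs of the preceding results.

### A. Setup

**System.** Consider one subsystem with a feedback link,

$$
\dot x=-x+v+u,\qquad z=x,\qquad y=\operatorname{col}\{v,x\}+n,\qquad v=\theta z .
$$

Take $\Theta=[-\tfrac12,\tfrac12]$ and true value $\theta=0$. For every admissible parameter the system is regular, well-posed and stable.

**Input and sampling.** Take $\Xi=0$, $\Pi=\xi(0)=x(0)=1$ and $t_j=\bar t_s+j$. There is no transient.

**Noise.** Let $\chi_j$ be Bernoulli variables with means $\rho_j=j^{-10}16^{-j}$, and let $\epsilon_j,\epsilon_j'$ be uniform random signs, all mutually independent. Put $n(t_j)=\operatorname{col}\{a_j,b_j\}$, where

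$$
a_j=\epsilon_j4^j\chi_j,\qquad b_j=\epsilon_j'(j-2^{-j})\chi_j .
$$

### B. Result and Analysis

**Theorem 3 (Sharpness).** *This example satisfies Assumptions 1–4, and its noise is independent over time and uncorrelated across channels. Condition (4) holds for every $m$ with $C_\Psi=7$. Nevertheless,*

$$
\mathbb E|\hat\theta-\theta|^q\to\infty\qquad\text{for every }q>4/3 .
$$

*Proof.* See Appendix F.

The example meets every hypothesis of [1, Theorem 4], yet its mean-square error diverges. A rare sample makes the regressor small and the residual large at the same time. A variance bound and (4) together do not exclude this.

## VI. Conclusions

Under Assumptions 1–4, one residual bound gives consistency of the two-stage estimator. With the inverse-moment condition (4), it gives asymptotic unbiasedness and convergence in $L^{4/3}$, and this exponent is optimal. Mean-square consistency follows if the fourth moment of the first-stage error also vanishes. It holds without either fourth-moment condition after projection onto a compact admissible set.

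## Appendix

### A. Proof of Lemma 1

The map $X\mapsto\bar EX\Xi-A_\theta X$ has matrix $\Xi^T\otimes\bar E-I\otimes A_\theta$. Triangularizing $\Xi^T$ shows that its determinant is $\prod_i\det(\lambda_i\bar E-A_\theta)$, where $\lambda_i$ are the eigenvalues of $\Xi$. This is nonzero by Assumption 1, so (1) has a unique real solution.

By (1), $\tilde w=w-X\xi$ satisfies $\bar E\dot{\tilde w}=A_\theta\tilde w$. It therefore decays exponentially for $t>0$. Take $d=C_\theta\tilde w$. ∎

### B. Proof of Theorem 1

For large $m$ we have $s_m>0$, so (2) gives $\operatorname{vec}(\hat Y-Y)=G_m^\dagger(\mathbf n_m+\mathbf d_m)$. The matrix $G_m^\dagger$ has norm $1/s_m$, and so each of its $m_ym_\xi$ rows has norm at most $1/s_m$.

Suppose that $\|a^T\mathbf n_m\|_{L^q}\le\mu_q\|a\|$ for all $a$ and $m$. The triangle inequality, applied row by row, gives

$$
\|\Delta\|_{L^q}\le\frac{m_ym_\xi\,\mu_q+\|\mathbf d_m\|}{s_m}\longrightarrow0 .
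$$

Assumption 4 provides $\mu_2=\sigma_n$, which proves the first claim.

For jointly Gaussian noise, take $\mu_4^4=3\sigma_n^4$. For independent samples with fourth moments at most $K$, write $a^T\mathbf n_m=\sum_jZ_j$, with one term for each sample. The $Z_j$ are independent and centered, so

$$
\mathbb E\Big(\sum_jZ_j\Big)^4\le\sum_j\mathbb EZ_j^4+3\Big(\sum_j\mathbb EZ_j^2\Big)^2\le4K\|a\|^4 .
$$

Thus $\mu_4^4=4K$ suffices. ∎

### C. Proof of Lemma 2

Write $\hat\Psi=\Psi(\hat X)$ and $r=\operatorname{vec}F(\theta,\hat X,\hat Y)=\hat\Psi\theta-\kappa(\hat X,\hat Y)$.

The estimate $\hat X$ is a fixed affine function of $\hat Y$. It equals $X$ at $\hat Y=Y$, because $\Gamma\operatorname{vec}X=\gamma(Y)$ and $\Gamma^\dagger\Gamma=I$. Hence $r$ and $\hat\Psi-\Psi(X)$ are fixed affine functions of $\hat Y$ that vanish at $Y$. Both therefore have norm at most $c\Delta$ for some constant $c>0$.

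Whatever the rank of $\hat\Psi$, the definition of $\hat\theta$ gives $\hat\Psi e=-\hat\Psi\hat\Psi^\dagger r$, and $\hat\Psi\hat\Psi^\dagger$ is an orthogonal projector. Thus $\|\hat\Psi e\|\le c\Delta$, and

$$
\hat\sigma\|e\|\le\|\hat\Psi e\|\le c\Delta,\qquad
\sigma_0\|e\|\le\|\Psi(X)e\|\le c\Delta+c\Delta\|e\|. \qquad ∎
$$

### D. Proof of Theorem 2

Theorem 1 gives $\mathbb E\Delta^2\to0$. By the second bound in (3), $\|e\|>\tau$ implies $\Delta>\sigma_0\tau/(c(1+\tau))$. Markov's inequality for $\Delta^2$ proves (i).

Under (4), $\hat\sigma>0$ almost surely, so the first bound in (3) reads $\|e\|\le c\,\hat\sigma^{-1}\Delta$. Hölder's inequality, with $\frac34=\frac14+\frac12$ and $\frac12=\frac14+\frac14$, gives

$$
\|e\|_{L^{4/3}}\le c\,\|\hat\sigma^{-1}\|_{L^4}\|\Delta\|_{L^2},\qquad
\|e\|_{L^{2}}\le c\,\|\hat\sigma^{-1}\|_{L^4}\|\Delta\|_{L^4}.
$$

Since $\|\mathbb Ee\|\le\|e\|_{L^{4/3}}$, these prove (ii) and (iii). ∎

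### E. Proof of Corollary 1

Since $\theta\in\Theta$, the distance $\|\tilde\theta-\theta\|$ is at most $2\|e\|$ and at most $D_\Theta$. Therefore

$$
\|\tilde\theta-\theta\|(1+\|e\|)\le(2+D_\Theta)\|e\| .
$$

By (3), $\|\tilde\theta-\theta\|\le(2+D_\Theta)c\Delta/\sigma_0$. Take $L^2$ norms and apply Theorem 1. ∎

### F. Proof of Theorem 3

*The assumptions.* The only pole is $-1$, and $s_m=\sqrt m$, so Assumptions 1 and 2 hold. The noise is centered and independent over time, with $\mathbb Ea_j^2\le1$, $\mathbb Eb_j^2\le1$ and $\mathbb Ea_jb_j=0$. This gives Assumption 4.

Here $X=\operatorname{col}\{1,1\}$, $Y=\operatorname{col}\{0,1\}$, and

$$
F(\vartheta,X',Y')=\operatorname{col}\{1-X_1'+\vartheta X_2',\ \ X_1'-X_2',\ \ \vartheta X_2'-Y_1',\ \ X_1'-Y_2'\}.
$$

Step 2a keeps the second and fourth entries, so $\Gamma$ is invertible and $\hat X_1=\hat X_2=\hat Y_2$. Also $\Psi(X')=X_2'\operatorname{col}\{1,0,1,0\}$, so Assumption 3 holds. We obtain

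$$
\hat Y_1=\frac1m\sum_{j\le m}a_j,\qquad \hat Y_2=1+\frac1m\sum_{j\le m}b_j,\qquad
\hat\sigma=\sqrt2\,|\hat Y_2|,\qquad
\hat\theta=\frac{\hat Y_1+\hat Y_2-1}{2\hat Y_2}.
$$

The denominator never vanishes, as shown next.

*The inverse moment.* Fix $m$. If $\chi_j=0$ for all $j\le m$, then $\hat Y_2=1$. Otherwise let $k$ be the largest $j\le m$ with $\chi_j=1$, so that $|\sum_{j\le m}b_j|\le k^2$.

If $m\ge2k^2$, then $|\hat Y_2|\ge\frac12$. If $m<2k^2$, note that $m\hat Y_2$ is an odd multiple of $2^{-k}$, so $|\hat Y_2|\ge2^{-k}/m$. In both cases $|\hat Y_2|\ge2^{-k}/(2k^2)$. Each value $k$ has probability at most $\rho_k$, and hence

$$
\mathbb E\hat\sigma^{-4}\le\frac14\Big(1+\sum_{k\ge1}\rho_k\,16\,k^8\,16^k\Big)
=\frac14\Big(1+\frac{8\pi^2}{3}\Big)<7 .
$$

*Divergence.* Consider the event

$$
\chi_1=\dots=\chi_{m-1}=0,\qquad \chi_m=1,\qquad \epsilon_m=\epsilon_m'=-1 .
$$

Since $\sum_j\rho_j\le1/15$, its probability is at least $\frac14\cdot\frac{14}{15}\rho_m\ge\rho_m/5$. On this event, $\hat Y_1=-4^m/m$ and $\hat Y_2=2^{-m}/m<1$, so $|\hat\theta|\ge8^m/2$. As $\theta=0$,

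$$
\mathbb E|\hat\theta-\theta|^q\ge\frac{2^{(3q-4)m}}{5\cdot2^q\,m^{10}},
$$

which tends to infinity for every $q>4/3$. ∎
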